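# A Multiscale Label Correcting Method and the Query Complexity of Control-Affine Kinodynamic Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor in the exponent, how many simulator queries optimal kinodynamic planning requires. The systems are control-affine, with $n\ge4$ states, $m\le n$ inputs in the unit ball, and speed and Euclidean Lipschitz constant at most one. The running cost is bounded and Lipschitz. For a horizon $T\ge1$ and small $\delta$, a planner must come within $\delta$ of the best cost attainable with clearance $\delta$. The logarithm of the worst-case number of queries is shown to be within absolute constant factors of
$$n\log\Big(1+\frac mn\Big(\frac{e^T}{\delta}\Big)^{2/3}\Big).$$
Exponential growth in the state dimension therefore stops near $n=m(e^T/\delta)^{2/3}$. A deterministic label correcting method with no steering function attains the bound. For fixed $m$ and $T$, the same method is optimal in this sense for control-affine systems with $s$ bounded derivatives, where $2/3$ becomes $2/(2s+1)$. For non-affine Lipschitz systems of unbounded dimension the exponent is $2(m+1)/(m+3)$, up to logarithmic factors.

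## 1 Introduction

Kinodynamic planners with optimality guarantees usually take time exponential in the number of states. For a point mass in $d$ dimensions and accuracy $\delta$, the algorithm of Donald and Xavier [2] takes time of order $\delta^{-3d}$ under decoupled bounds. That of Reif and Wang [3] takes roughly $\delta^{-(4d-2)}$ under Euclidean bounds.

When no steering function is available, one grows a tree of input signals and discards a signal if a cheaper one ends nearby [4,5,6]. The generalized label correcting (GLC) method of Paden and Frazzoli [1] gives conditions under which this converges to the optimal cost. From their experiments they estimate that real-time use ends at about six states unless better heuristics are found. They leave open the convergence rate and the best way to partition the state space. Deshpande and How [7] recently obtained finite-sample guarantees for differentially flat systems, with a pruned tree of size exponential in the dimension of the flat state. For a fixed horizon, bounds based on state space cells have the form $\exp(O(n\log(1/\delta)))$.

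The exponential dependence on $n$ can be avoided by enumerating input sequences, as max-plus [8] and tree-structure [9] methods do before pruning. The price is exponential dependence on the number of time steps. Even for a scalar integrator, approximating every trajectory to accuracy $\delta$ takes $\exp(\Omega(1/\delta))$ signals [10]. For general Lipschitz dynamics we know of no earlier bound of a better form than these two.

This paper finds the order of the exponent as a joint function of state dimension, input dimension, horizon and clearance. For a fixed horizon, control-affine problems can be solved with $\exp(O(m\delta^{-2/3}))$ queries in every dimension and among arbitrary obstacles. In high dimension no planner does better. The result does not concern the best constant in the exponent for a fixed $n$.

The upper bound has two ingredients. One is a pruning radius that depends on the binary expansion of the elapsed time. It is modeled on the error budgets of merge-and-reduce constructions [11]. The other is a sharp bound, independent of $n$, on the metric entropy of nonlinear reachable sets. Its proof combines the Chen–Fliess expansion with Maurey's sampling argument [12,13] and the randomized telescoping sum of Rhee and Glynn [14]. Randomized ODE solvers show a similar gain of half an order [15]. Related series expansions have been used to bound Rademacher complexities of control systems [16] and widths of bilinear reachable sets [17].

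Section 2 describes the method and states the results. Section 3 gives the examples that prove the lower bounds. The upper bounds are proved in Section 4.

## 2 Multiscale GLC Methods

*Pruning at a single scale:* Replacing a signal by one that ends within distance $\rho$ displaces all of its descendants. If this may happen at each of $R$ steps, adding up the displacements leads to $\rho\lesssim\delta/R$. This is the origin of the partition scaling in [1]. In high dimension, so small a radius may remove very little.

*Letting the scale depend on time:* Only the sum of the radii is constrained. One can use a large radius at time $1/2$, a smaller one at times $1/4$ and $3/4$, and so on. Each small radius is then applied shortly after a larger one, and signals that branched so recently have had little time to spread.

### 2.1 Problem Formulation

Norms are Euclidean norms or the induced operator norms. The input set $\Omega$ is a nonempty compact subset of the closed unit ball $B^m$. A *signal* is a measurable map $u:[0,\tau(u)]\to\Omega$. Its trajectory and cost are given by
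$$\dot x=f(x,u),\qquad x(0)=x_{\rm ic},\qquad J(u)=\int_0^{\tau(u)}g(x(t),u(t))\,dt .$$
The terminal state is denoted $\mathrm{end}(u)$.

Open sets $X_{\rm free}\ni x_{\rm ic}$ and $X_{\rm goal}$ in $\mathbb R^n$ describe the constraints. A signal is *feasible* if its trajectory stays in $X_{\rm free}$. It is a *solution* if, in addition, $\tau(u)\le T$ and $\mathrm{end}(u)\in X_{\rm goal}$. A solution has *clearance* $\delta$ if the open $\delta$-ball about every $x(t)$ lies in $X_{\rm free}$ and the one about $\mathrm{end}(u)$ lies in $X_{\rm goal}$. Let $c^\delta$ be the infimum of $J$ over solutions with clearance $\delta$.

**Problem 1.** Given $T\ge1$ and $0<\delta\le1$, return a solution of cost at most $c^\delta+\delta$ whenever $c^\delta<\infty$.

The planner knows $n,m,\Omega,x_{\rm ic},T$ and $\delta$. A *query* specifies any initial state and a signal. The answer gives the exact terminal state and cost, and says whether the trajectory stays in $X_{\rm free}$ and whether it ends in $X_{\rm goal}$. For a class of instances, $Q$ is the least number such that some randomized planner, making at most $Q$ queries, solves each instance with probability at least $1/2$.

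*Assumptions.* The first two assumptions are always in force. The third has an integer parameter $s\ge1$.

- **A-1** On $\mathbb R^n\times B^m$, $\|f\|\le1$ and $\|f(x,v)-f(x',v')\|\le\|x-x'\|+\|v-v'\|$.
- **A-2** The running cost $g$ satisfies the same two bounds.
- **A-3($s$)** The map $f$ is affine in the input. For each $v\in B^m$, the derivatives of $f(\cdot,v)$ of orders $0,\dots,s-1$ exist and are $1$-Lipschitz.

*Remark.* A-3(1) adds only that $f$ is affine in the input, as it is in all five examples of [1]. Unlike [1], we impose the bounds globally and assume that $g$ is bounded. Setting the bounds to one is a choice of units. With speed bound $M$ and Lipschitz constant $L_f$, the quantity $e^T/\delta$ becomes $Me^{L_fT}/(L_f\delta)$. A family with constants independent of $n$ is given by any number of systems satisfying A-1 that share one input, with distance measured in root mean square.

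Throughout, we write
$$\varepsilon=\delta e^{-T},\qquad \alpha=\frac2{2s+1},\qquad \mathcal E(n,K)=n\log(1+K/n).$$
The function $\mathcal E$ increases in both arguments and is at most $K$. By concavity, $\mathcal E(n,cK)\ge c\,\mathcal E(n,K)$ for $0<c\le1$. A set is *$r$-separated* if its points are at mutual distances greater than $r$.

### 2.2 Approximation of the Signal Space

Let $R$ be the least power of two with $R\ge(20T/\varepsilon)^2$. Since $1\le T\le\log(1/\varepsilon)$, we have $\log R=O(\log(1/\varepsilon))$.

As in [1], a finite subset $\Omega_R\subset\Omega$ is assumed available. We take an $R^{-1/2}$-net with at most $(3\sqrt R)^m$ points. The *grid times* are the multiples of $1/R$ in $[0,T]$. The set $\mathcal U_R$ consists of the signals that end at a grid time and take a constant value in $\Omega_R$ on each step. It is a tree rooted at the empty signal $Id$, and the children of a signal are its extensions by one step.

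### 2.3 The Pruning Radii and the Multiscale GLC Conditions

For a grid time $t$, let $j(t)$ be the least integer $j\ge0$ such that $2^jt$ is an integer. For $t>0$ define
$$\rho(t)=\frac{\varepsilon e^t}{8\lceil t\rceil^2}\cdot\frac{2^{-j(t)}}{(j(t)+1)^2}.\tag{1}$$
An interval $(i-1,i]$ contains at most $2^j$ times with $j(t)=j$. Hence
$$\sum_{t>0}\rho(t)e^{-t}\le\frac\varepsilon8\Big(\frac{\pi^2}6\Big)^2<0.34\,\varepsilon.\tag{2}$$

We write $u\prec w$ when the following conditions hold:

- **MGLC-1** $\tau(u)=\tau(w)$,
- **MGLC-2** $\|\mathrm{end}(u)-\mathrm{end}(w)\|\le\rho(\tau(w))$,
- **MGLC-3** $J(u)\le J(w)$.

### 2.4 Algorithm Description

The set $\Sigma_t$ holds the labels of duration $t$. Each label stores its parent, last input, terminal state and cost, so a child is evaluated with one query.

**Algorithm 1** (Multiscale GLC)

1. Set $\Sigma_0\leftarrow\{Id\}$.
2. For each grid time $t>0$, in increasing order:
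   - Let $S$ be the set of feasible children of members of $\Sigma_{t-1/R}$, and set $\Sigma_t\leftarrow\emptyset$.
   - For each $w\in S$ in order of nondecreasing cost, add $w$ to $\Sigma_t$ unless $u\prec w$ for some $u\in\Sigma_t$.
3. Return the cheapest member of $\bigcup_t\Sigma_t$ that ends in $X_{\rm goal}$, or `NULL` if there is none.

The main result is the following.

**Theorem 1.** *There are absolute constants $c,C,\delta_0>0$ such that, for $n\ge4$, $1\le m\le n$, $T\ge1$ and $\delta\le\delta_0$, the class defined by A-1, A-2 and A-3(1) satisfies*
$$c\,\mathcal E\big(n,m(e^T/\delta)^{2/3}\big)\le\log Q\le C\,\mathcal E\big(n,m(e^T/\delta)^{2/3}\big).$$
*The lower bound holds already for instances with no obstacles and a known half-space as the goal.*

The next two results describe the effect of more smoothness and of non-affine inputs.

**Theorem 2.** *Fix $s$, $m$ and $T$. There are $c,C,\delta_0>0$ such that, for $n\ge\max\{4,m\}$ and $\delta\le\delta_0$, the class defined by A-1, A-2 and A-3($s$) satisfies*
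$$c\,\mathcal E\big(n,\delta^{-2/(2s+1)}\big)\le\log Q\le C\,\mathcal E\big(n,\delta^{-2/(2s+1)}\big).$$

**Theorem 3.** *Fix $m$ and $T$, and let $\beta=2(m+1)/(m+3)$. There are $c,C,\delta_0>0$ such that, for $\delta\le\delta_0$, the class defined by A-1 and A-2 satisfies $\log Q\le C\delta^{-\beta}\log^9(1/\delta)$ for every $n$, and $\log Q\ge c\,\delta^{-\beta}$ for $n\ge\delta^{-\beta}$.*

Algorithm 1 attains all three upper bounds without being told which class it faces. If it makes $q$ queries, it performs $O(nq^2)$ further operations on real numbers, mainly pairwise comparisons. The lower bounds in Theorems 2 and 3 hold even when $f$, $g$ and $X_{\rm goal}$ are known to the planner.

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute in the proof of Theorem 1. In the proofs of Theorems 2 and 3 they may depend on $s$, $m$ and $T$.

## 3 Worst-Case Examples

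Each example first records its input in the state and then tests the record against a hidden value. The second step is a standard adversary argument (cf. [18]). We take $\Omega=B^m$, $x_{\rm ic}=0$ and $g\equiv1$. Unused coordinates have zero dynamics.

A *recorder* is a system with a clock coordinate $\theta$, where $\dot\theta=1/2$, and a block of coordinates $z$ with $\dot z=0$ whenever $\theta\ge1/4$. If a trajectory reaches $\theta\ge1/4$, the value of $z$ there is its *record*.

The unit ball of $\mathbb R^k$ has volume at most $(5/\sqrt k)^k$, and a maximal $r$-separated set is an $r$-net. Thus a cube of side $b$ in $\mathbb R^k$ contains an $r$-separated set $P$ with
$$|P|\ge\big(b\sqrt k/(5r)\big)^k.\tag{3}$$

*Control-affine recorder:* Let $p\le m$ and $N$ be positive integers. The state is $(\theta,a,z_1,\dots,z_N)$ with $a,z_i\in\mathbb R^p$, and
$$\dot a=\tfrac12(u_1,\dots,u_p),\qquad \dot z_i=c_sN^{-s}\,\chi(4N\theta-i+1)\,\psi(\|Na\|^2)\,Na .$$
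Here $\chi\ge0$ is a nonzero smooth function supported in $(0,1)$. The function $\psi$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. At most one block $z_i$ is active at any state. Hence, for a small $c_s$ depending only on $s$, the vector field for $z$ and its derivatives of order at most $s$ are bounded by $1/2$. Assumptions A-1 and A-3($s$) follow.

Divide the time interval $[0,1/2]$ into $N$ equal slots. In slot $i$, apply $v_i\in B^p$ for the first half and $-v_i$ for the second. Then $Na$ equals $v_i$ times a tent function of height $1/8$, and the record is $z_i=cN^{-s-1}v_i$. The records therefore contain a cube of side $2cN^{-s-1}p^{-1/2}$ in $\mathbb R^{Np}$. By (3) they contain an $r$-separated set with
$$|P|\ge(A/N)^{Np/\alpha},\qquad A=(c/r)^\alpha .$$

Suppose $r$ is small enough that $A\ge16$, and choose
$$p=\min\Big\{m,\Big\lfloor\frac{n-2}2\Big\rfloor\Big\},\qquad N_0=\Big\lfloor\frac{n-2}p\Big\rfloor-1,\qquad N=\min\{N_0,\lfloor A/2\rfloor\}.$$
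The recorder then uses at most $n-1$ coordinates. Since $n\ge\max\{4,m\}$, we have $p\ge m/5$ and $n/6\le N_0p\le n$.

If $N=\lfloor A/2\rfloor$, then $\log|P|\ge cmA$. Otherwise $N=N_0$ and $A/N\ge2$, so
$$\log|P|\ge\tfrac n{12}\log(1+A/N)\ge\tfrac n{12}\log(1+Ap/n).$$
In both cases
$$\log|P|\ge c\,\mathcal E(n,mr^{-\alpha}),\qquad |P|\ge(A/N)^N\ge A\ge16.\tag{4}$$

*Non-affine recorder:* Partition $[0,1/4]\times[0,m^{-1/2}]^m$ into $N^{m+1}$ congruent boxes by dividing each side into $N$ parts. Give each box $B$ a coordinate $z_B$, with $\dot z_B$ equal to half the distance from $(\theta,u)$ to the complement of $B$. The boxes have disjoint interiors, so A-1 holds.

Split the middle half of each of the $N$ time slots into $N^m$ equal intervals, one for each box of that slot. During an arbitrary fraction of the interval of $B$, apply the input at the center of $B$. At all other times apply $u=0$, which records nothing. Each $z_B$ can then independently be given any value in $[0,cN^{-m-2}]$.

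By (3), there is an $r$-separated set of at least $(cN^{-(m+3)/2}/r)^{N^{m+1}}$ records. Take $r=2\delta$ and $N=\lfloor c'\delta^{-2/(m+3)}\rfloor$ with $c'$ small. For small $\delta$, the recorder has at most $\delta^{-\beta}$ coordinates, and
$$\log|P|\ge c\,\delta^{-\beta}.\tag{5}$$

*Hidden aperture:* Take either recorder and $r=2\delta$, with $\delta\le1/8$. For $z^*\in P$ put
$$X_{\rm free}=\{\theta<3/8\}\cup\{\|z-z^*\|<r/2\},\qquad X_{\rm goal}=\{\theta>3/8\}.$$
Recording $z^*$ and waiting until time $1$ is a solution with clearance $\delta$. Every solution has its record within $r/2$ of $z^*$. The *blank* instance has $X_{\rm free}=\{\theta<3/8\}$.

*Hidden trigger:* Take the control-affine recorder with $s=1$ and $r=100\varepsilon\le1/4$. For $z^*\in P$ add one coordinate $y$, with
$$\dot y=\min\big\{\tfrac12,\max\{y,b(\theta,z)\}\big\},\qquad b(\theta,z)=\tfrac12\max\big\{0,\min\{\tfrac r2-\|z-z^*\|,\ \theta-\tfrac14\}\big\}.$$
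Let $X_{\rm free}=\mathbb R^n$ and $X_{\rm goal}=\{y>\delta\}$.

Each of the four blocks of $f$ has norm at most $1/2$. For a fixed input, increments satisfy
$$\|\Delta f\|^2\le\tfrac14\|\Delta(\theta,a)\|^2+\tfrac14\|\Delta(\theta,z)\|^2+|\Delta y|^2\le\|\Delta x\|^2 .$$
So A-1 and A-3(1) hold.

If the record is $z^*$, then $b=r/4$ for $t\ge3/4$, which gives $y(1)\ge r/16$. Afterwards $\dot y\ge\min\{1/2,y\}$, so
$$y(T)\ge\min\{1/2,\ re^{T-1}/16\}\ge2\delta\qquad\text{for }\delta\le1/4 .$$
This is a solution with clearance $\delta$. Unless the record is within $r/2$ of $z^*$, the coordinate $y$ stays at zero and the goal is not reached. The *blank* instance has $b\equiv0$.

**Lemma 1.** *For either family of instances, $Q\ge|P|/2-1$.*

*Proof.* Whatever its initial state, a queried trajectory has at most one record, and that record does not depend on $z^*$. The answer differs from the answer in the blank instance only if the record is within $r/2$ of $z^*$. This holds for at most one $z^*\in P$.

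Fix the random choices of a planner and run it on the blank instance for at most $Q$ queries. For all but $Q$ values of $z^*$, the planner receives these same answers and so returns the same output. That output is a solution for at most one $z^*$. Averaging over the random choices, the success probability for a uniformly random $z^*$ is at most $(Q+1)/|P|$. ∎

For $|P|\ge16$ the lemma gives $\log Q\ge\frac12\log|P|$. The lower bound in Theorem 1 follows from (4) and the hidden trigger. Those in Theorems 2 and 3 follow from (4), (5) and the hidden aperture.

### 3.1 Observations and Discussion

The partition in [1] must be refined exponentially with the horizon. The hidden trigger shows that every planner pays a corresponding price in the worst case. For fixed $n$, the number of queries grows exponentially in $T$. For unrestricted $n$ it grows doubly exponentially.

The recorder also explains the exponent $2/3$. With Lipschitz dynamics and one input, a slot of length about $1/N$ stores a bit with amplitude about $N^{-2}$. The $N$ bits occupy orthogonal directions, so typical records differ by about $N^{-3/2}$. The next section shows that no control-affine system stores its input more efficiently.

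## 4 Analysis of the Multiscale GLC Conditions

Section 4.1 proves that Algorithm 1 is correct. Section 4.2 bounds the entropy of reachable sets, and Section 4.3 uses that bound to count labels. Section 4.4 treats non-affine systems.

### 4.1 Accuracy of the Approximation and of the Pruning

**Lemma 2.** *Let $u$ be a signal whose duration is a grid time. There is a $w\in\mathcal U_R$ of the same duration whose trajectory and cost are within $9Te^T/\sqrt R$ of those of $u$.*

*Proof.* Let $x$ be the trajectory of $u$, and put $\phi(t,v)=(f(x(t),v),g(x(t),v))$. This map is bounded by $\sqrt2$ and is $\sqrt2$-Lipschitz in each argument. For signals of the same duration as $u$, define
$$D(w,w')=\max_t\Big\|\int_0^t\big(\phi(\sigma,w(\sigma))-\phi(\sigma,w'(\sigma))\big)\,d\sigma\Big\|.\tag{6}$$
Let $x'$ be the trajectory of $w$. Both $\|x'(t)-x(t)\|$ and the difference of the costs accrued by time $t$ are at most $D(u,w)+\int_0^t\|x'-x\|$. By Gronwall's inequality, both are at most $e^tD(u,w)$.

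Choose independent uniform times $\sigma_k$, one in each step $I_k$. On $I_k$, let $w$ be a point of $\Omega_R$ nearest to $u(\sigma_k)$. The vectors
$$R^{-1}\phi(\sigma_k,u(\sigma_k))-\int_{I_k}\phi(\sigma,u(\sigma))\,d\sigma$$
are independent and centered, with second moments at most $2/R^2$. By Doob's inequality, for some outcome all their partial sums have norm at most $\sqrt{8T/R}$. Adding the errors from freezing the time, rounding the input and an incomplete last step gives
$$D(u,w)\le\sqrt{8T/R}+\sqrt2\,T(R^{-1}+R^{-1/2})+2\sqrt2/R\le9T/\sqrt R.\qquad∎$$

**Lemma 3.** *Under A-1 and A-2, Algorithm 1 solves Problem 1.*

*Proof.* Let $u$ be a solution with clearance $\delta$. Truncating it at its last grid time changes its terminal state and cost by at most $1/R<0.01\delta$. Lemma 2 gives $w\in\mathcal U_R$ within $0.45\delta$ of the truncation in trajectory and cost. Let $x_w$ be its trajectory.

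We claim that for every grid time $t\le\tau(w)$ some $u_t\in\Sigma_t$ satisfies
$$\|\mathrm{end}(u_t)-x_w(t)\|\le e^t\sum_{0<t'\le t}\rho(t')e^{-t'},\qquad J(u_t)\le J(w|_{[0,t]})+0.34\,\varepsilon(e^t-1).$$
For $t=0$ take $Id$. Given $u_t$, extend it by the next value of $w$. By Gronwall's inequality and (2), at each time $\sigma$ of the new step the extension is within $0.34\,\varepsilon e^\sigma\le0.34\delta$ of $x_w(\sigma)$. It is therefore feasible. Its cost on this step exceeds that of $w$ by at most the integral of $0.34\,\varepsilon e^\sigma$ over the step.

Either the extension enters $\Sigma_{t+1/R}$, or a label of no greater cost ends within $\rho(t+1/R)$ of it. This proves the claim.

The last of these labels ends within $0.8\delta$ of $\mathrm{end}(u)$, hence in $X_{\rm goal}$. It costs at most $J(u)+0.8\delta$. Taking the infimum over $u$ completes the proof. ∎

### 4.2 Entropy of Reachable Sets

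Let $H(\tau,r)$ be the logarithm of the largest size of an $r$-separated set of states reachable in time exactly $\tau$ from a common initial state. The initial state is arbitrary and obstacles are ignored.

In this section and the next, A-3($s$) is assumed. By our convention on constants, when $s\ge2$ any number depending only on $s$ and $m$ is at most $Cm$. When $s=1$, the dependence on $m$ is tracked.

Let $F(x):\mathbb R^{m+1}\to\mathbb R^n$ be the linear map with $F(x)(1,v)=f(x,v)$. We have $F(x)(1,0)=f(x,0)$ and $F(x)(0,v)=\frac12(f(x,v)-f(x,-v))$. So $F$ is bounded by $2$, and its derivatives of orders $0,\dots,s-1$ are $2$-Lipschitz.

For a Lipschitz path $\gamma$ in $\mathbb R^{m+1}$ of length $|\gamma|$, let $\Phi_\gamma(y)$ be the terminal state of $dx=F(x)\,d\gamma$ started at $y$. A signal $u$ corresponds to $\gamma(t)=(t,\int_0^tu)$. Other paths are used only in the proof. The map $\Phi_\gamma$ is $e^{2|\gamma|}$-Lipschitz. Concatenation gives $\Phi_{\gamma\gamma'}=\Phi_{\gamma'}\circ\Phi_\gamma$, and the reversed path $\bar\gamma$ gives $\Phi_{\bar\gamma}=\Phi_\gamma^{-1}$.

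The *signature* $S(\gamma)$ consists of the iterated integrals
$$S_k(\gamma)=\int_{t_1<\dots<t_k}d\gamma(t_1)\otimes\dots\otimes d\gamma(t_k),\qquad1\le k\le s .$$
We use the following standard facts (see [19, Ch. 7]).

- Signatures form a Lie group $G$, with $S(\gamma\gamma')=S(\gamma)S(\gamma')$ and $S(\bar\gamma)=S(\gamma)^{-1}$. At the identity all $S_k$ vanish.
- The least length of a path with signature $q^{-1}q'$ is attained. It defines a left-invariant metric on $G$ that induces the usual topology.
- By dilation, balls of radius $r$ have Haar measure proportional to $r^\nu$, where $\nu$ depends only on $s$ and $m$.

For $s=1$, the signature is just the displacement of the path, $G$ is the Euclidean space $\mathbb R^{m+1}$, and $\nu=m+1$.

Define multilinear maps by $F_1=F$ and
$$F_{k+1}(x)[v,v_1,\dots,v_k]=D_x\big(F_k(x)[v_1,\dots,v_k]\big)\,F(x)v .$$
For $k\le s$ these are bounded and Lipschitz, with constants depending only on $s$. Along a trajectory, $F_k(x(t))=F_k(y)+\int_0^tF_{k+1}(x)[d\gamma,\cdot\,]$ for $k<s$. Substituting this repeatedly and using the Lipschitz bound for $F_s$ gives the Chen–Fliess estimate
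$$\Big\|\Phi_\gamma(y)-y-\sum_{k=1}^sF_k(y)S_k(\gamma)\Big\|\le C|\gamma|^{s+1}.\tag{7}$$
Let $W(y)$ be the span of the ranges of $F_1(y),\dots,F_s(y)$. Its dimension is at most $Cm$.

Call a path a *loop* if its signature is the identity. The next lemma shows that the displacement caused by a short loop has a nearly unbiased estimate, described by $O(m)$ bits on average.

**Lemma 4.** *For each $y\in\mathbb R^n$ and $0<h\le1$ there are finite sets $Z_1,Z_2,\dots$ of vectors of norm at most $Ch^{s+1}$, with $\log|Z_l|\le Cml$, that have the following property. For every loop $\lambda$ with $|\lambda|\le8h$ there is a random pair $(l,\zeta)$ such that*
$$\zeta\in Z_l,\qquad\mathbb E\,l=2,\qquad\|\Phi_\lambda(y)-y-\mathbb E\zeta\|\le Ch^{s+2}.$$

*Proof.* Write $F(y+\xi)=\Pi(\xi)+E(\xi)$, where $\Pi$ is the Taylor polynomial of degree $s-1$. Then $E(0)=0$, and $E$ is $Ch^{s-1}$-Lipschitz on $\|\xi\|\le16h$. Let $V$ be the span of the vectors $\Pi(\xi)v$ with $\xi\in W(y)$ and $v\in\mathbb R^{m+1}$. If $s=1$, then $V=W(y)$. In general $\dim V\le Cm$, because the restriction of $\Pi$ to $W(y)$ is a polynomial of bounded degree in boundedly many variables.

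Parametrize $\lambda$ on $[0,1]$ with $\|\dot\lambda\|\le8h$, and let $x$ be its trajectory from $y$. Let $\xi(t)$ be the orthogonal projection of $x(t)-y$ onto $W(y)$. Then $\|\xi(t)\|\le16h$. Applying (7) to an initial part of $\lambda$ gives $\|x(t)-y-\xi(t)\|\le Ch^{s+1}$. Hence
$$\Phi_\lambda(y)-y=a+\int_0^1E(\xi(t))\dot\lambda(t)\,dt+O(h^{s+2}),\qquad a=\int_0^1\Pi(\xi(t))\dot\lambda(t)\,dt\in V.$$
The left side is $O(h^{s+1})$ by (7), since $\lambda$ is a loop. So is the integral containing $E$. Therefore $\|a\|\le C_1h^{s+1}$ for some constant $C_1$.

Choosing $t$ uniformly, we see that $\Phi_\lambda(y)-y$ is within $Ch^{s+2}$ of the mean of a random point $b$ of
$$K=\big\{a+E(\xi)v:\ a\in V,\ \|a\|\le C_1h^{s+1},\ \xi\in W(y),\ \|\xi\|\le16h,\ \|v\|\le8h\big\}.$$
This set does not depend on $\lambda$. It is the image of a product of three unit balls, of total dimension at most $Cm$, under a $Ch^{s+1}$-Lipschitz map sending $0$ to $0$. It therefore has $C2^{-l}h^{s+1}$-nets $K_l$ with $K_0=\{0\}$ and $\log|K_l|\le Cml$.

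Let $b_l$ be a nearest point to $b$ in $K_l$, with ties broken in a fixed order. Draw $l\ge1$ with probability $2^{-l}$, independently of $b$, and set
$$\zeta=2^l(b_l-b_{l-1}).$$
Then $\|\zeta\|\le Ch^{s+1}$, and $\mathbb E[\zeta\mid b]=b$ by telescoping. Let $Z_l$ be the set of values of $2^l(b_l-b_{l-1})$ for $b\in K$. It has at most $|K_l||K_{l-1}|$ elements. ∎

**Theorem 4.** *Under A-1 and A-3($s$), for every $n$, every $0<\tau\le1$ and every $r>0$,*
$$H(\tau,r)\le Cm\Big[\big(\tau^{s+1}/r\big)^{\alpha}+\log(2+1/r)\Big].$$
*The constant is absolute if $s=1$, and otherwise depends only on $s$ and $m$.*

*Proof.* Fix an initial state $x_0$ and an integer $N\ge1$, and put $h=\tau/N$. We decompose each signal into a walk on a fixed graph and $N$ short loops. We then replace the loops by their random estimates and count the possible results.

*Decomposition.* Let $\Gamma$ be a maximal $h$-separated subset of $G$ containing the identity. Every point of $G$ is within $h$ of $\Gamma$. Comparing volumes, each point of $\Gamma$ has at most $9^\nu\le e^{Cm}$ points of $\Gamma$ within distance $4h$. For each such pair $q,q'$, fix a path $e(q,q')$ of length at most $4h$ with signature $q^{-1}q'$.

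Consider a signal of duration $\tau$, with path $\gamma$ and trajectory $x$ from $x_0$. The piece $\gamma_i$ of $\gamma$ over $[(i-1)h,ih]$ has length at most $2h$. Choose $q_i\in\Gamma$ and a path $\kappa_i$ of length at most $h$ such that
$$q_i\,S(\kappa_i)=S(\gamma|_{[0,ih]}).$$
Take $q_0$ to be the identity and $\kappa_0$ constant. Consecutive points $q_i$ are within distance $4h$, so we may define
$$e_i=e(q_{i-1},q_i),\qquad\lambda_i=\bar e_i\,\kappa_{i-1}\,\gamma_i\,\bar\kappa_i,\qquad y_i=\Phi_{\bar\kappa_i}(x(ih)).$$
Multiplying signatures shows that $\lambda_i$ is a loop, and its length is at most $8h$. Moreover $y_0=x_0$ and
$$y_i=\Phi_{\lambda_i}\big(\Phi_{e_i}(y_{i-1})\big).$$

*Estimation.* Fix the sets of Lemma 4 at every point of $\mathbb R^n$, independently of the signal. Put $\hat y_0=x_0$ and
$$\hat y_i=\Phi_{e_i}(\hat y_{i-1})+\zeta_i .$$
Here, given the past, $(l_i,\zeta_i)$ is drawn by Lemma 4 for the point $\Phi_{e_i}(\hat y_{i-1})$ and the loop $\lambda_i$. All these random variables take countably many values.

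The conditional mean of $\hat y_i-y_i$ has norm at most $e^{24h}\|\hat y_{i-1}-y_{i-1}\|+Ch^{s+2}$. The conditional variance is at most $Ch^{2s+2}$. Since the norm is Euclidean, the second moment is the squared norm of the mean plus the variance. Using $(a+b)^2\le(1+h)a^2+(1+1/h)b^2$, we obtain
$$\mathbb E\|\hat y_i-y_i\|^2\le e^{49h}\,\mathbb E\|\hat y_{i-1}-y_{i-1}\|^2+Ch^{2s+2}.$$
As $Nh\le1$, it follows that $\mathbb E\|\hat y_N-y_N\|^2\le CNh^{2s+2}$. Also $\mathbb E\sum_il_i=2N$. Markov's inequality, applied to both quantities, gives an outcome with
$$\|\hat y_N-y_N\|\le C\sqrt N\,h^{s+1},\qquad\sum_il_i\le6N.\tag{8}$$

*Counting.* There are at most $e^{CmN}$ sequences $(q_i)$, and at most $2^{6N}$ sequences $(l_i)$ allowed by (8). Given these and $\zeta_1,\dots,\zeta_{i-1}$, the point $\Phi_{e_i}(\hat y_{i-1})$ is determined, so $\zeta_i$ has at most $e^{Cml_i}$ possible values. Thus the point $\hat y_N$ in (8) lies in a set of at most $e^{CmN}$ points that does not depend on the signal.

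The state $x(\tau)=\Phi_{\kappa_N}(y_N)$ is within $C\sqrt Nh^{s+1}$ of $\Phi_{\kappa_N}(\hat y_N)$. By (7), it is therefore within
$$C_2\sqrt N\,h^{s+1}=C_2\,\tau^{s+1}N^{-1/\alpha}$$
of the disc of radius $2h$ about $\hat y_N$ in the affine space $\hat y_N+W(\hat y_N)$. Choose $N=\lceil(4C_2\tau^{s+1}/r)^\alpha\rceil$, so that this distance is at most $r/4$.

Each disc is covered by $(1+16/r)^{Cm}$ balls of radius $r/4$. The reachable set is then covered by $e^{CmN}(1+16/r)^{Cm}$ balls of radius $r/2$. Each of them contains at most one point of an $r$-separated set. ∎

### 4.3 Counting the Labels

Define the *rank* of a grid time, and for $t>0$ its *predecessor*, by
$$\ell(t)=\lceil t\rceil+j(t),\qquad t^-=t-2^{-j(t)}.$$
Passing to the predecessor strictly lowers the rank, and only $t=0$ has rank zero. All ranks are at most $T+1+\log_2R\le C\log(1/\varepsilon)$.

**Lemma 5.** *For every grid time $t>0$,*
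$$|\Sigma_t|\le|\Sigma_{t^-}|\,\exp H\big(2^{-j(t)},\rho(t)\big).$$

*Proof.* Every label in $\Sigma_t$ has an ancestor in $\Sigma_{t^-}$. Labels with the same ancestor end at states reachable from one point in time $2^{-j(t)}$. These states are $\rho(t)$-separated, because candidates are examined in order of cost. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Put $\Lambda=m\varepsilon^{-\alpha}/n$. We show that every nonempty $\Sigma_t$ satisfies
$$\log|\Sigma_t|\le Cn\log(1+\Lambda).\tag{9}$$

Since $e^{1/2}<2$, definition (1) implies
$$\rho(t)\ge c\,\varepsilon\,4^{-j(t)}e^{\ell(t)/2}.\tag{10}$$
As $s\ge1$, Theorem 4 then gives
$$H\big(2^{-j(t)},\rho(t)\big)\le Cm\big[\varepsilon^{-\alpha}e^{-\alpha\ell(t)/2}+\log(1/\varepsilon)\big]\le Cn\Lambda\,e^{-c_1\ell(t)}$$
for some constant $0<c_1\le1$. The last step uses $\log(1/\varepsilon)\le C\varepsilon^{-\alpha/2}$ and $\ell(t)\le C\log(1/\varepsilon)$.

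Let $I\ge0$ be an integer. Starting from $t$, pass to predecessors until a time $t'$ of rank at most $I$ is reached. Lemma 5 and a geometric sum give
$$\log|\Sigma_t|\le\log|\Sigma_{t'}|+Cn\Lambda\,e^{-c_1I}.\tag{11}$$
If $\Lambda\le e$, take $I=0$. Then $t'=0$ and (9) follows.

If $\Lambda>e$, take $I=\lceil c_1^{-1}\log\Lambda\rceil$, so that the last term of (11) is at most $Cn$. It remains to bound $|\Sigma_{t'}|$ when $t'>0$. Let
$$r=(m/n)^{1/\alpha}=\varepsilon\Lambda^{1/\alpha}\le1 .$$
By Theorem 4, $H(\tau,r)\le Cn$ for all $\tau\le1$. So every reachable set of duration at most one has an $r$-net of at most $e^{Cn}$ points.

Since $t'\le I$, we can divide $[0,t']$ into $I$ equal intervals of length at most one. Take such a net for the first interval, then a net for the second interval from each point of the first net, and so on. By Gronwall's inequality, the states reachable from $x_{\rm ic}$ at time $t'$ are covered by $e^{CnI}$ balls of radius $Ie^Ir$.

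By (10), $\rho(t')\ge c\,\varepsilon4^{-I}$. Comparing volumes in $\mathbb R^n$, each ball contains the terminal states of at most
$$\big(1+2Ie^Ir/\rho(t')\big)^n\le\big(1+CI(4e)^I\Lambda^{1/\alpha}\big)^n\le e^{CnI}$$
labels. Hence $\log|\Sigma_{t'}|\le CnI\le Cn\log\Lambda$, which proves (9).

Algorithm 1 makes at most $1+TR\,|\Omega_R|\max_t|\Sigma_t|$ queries. Since $m\le n$,
$$\log(TR\,|\Omega_R|)\le Cm\log(1/\varepsilon)\le C\,\mathcal E(m,m\varepsilon^{-\alpha})\le C\,\mathcal E(n,m\varepsilon^{-\alpha}).$$
Together with (9) and Lemma 3, this gives $\log Q\le C\,\mathcal E(n,m\varepsilon^{-\alpha})$. For $s=1$ this is the bound in Theorem 1. For fixed $s$, $m$ and $T$ it gives the bound in Theorem 2. ∎

### 4.4 Systems That Are Not Affine in the Input

Only A-1 and A-2 are assumed here, and $m$ and $T$ are fixed. Lemmas 2, 3 and 5 remain valid. Note that $1\le\beta<2$.

We use the halving method of discrepancy theory with a theorem of Banaszczyk [20], in the form stated in [21, Theorem 7]. Let $v_1,\dots,v_N$ have norm at most one, and let $K$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2N)$. Then there are signs for which every partial sum of $\pm v_1\pm\dots\pm v_N$ lies in $5K$.

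For a matrix $A$ with Frobenius norm $\|A\|_F$, take $K$ to be the intersection of a large ball with
$$\big\{v:\|Av\|\le\|A\|_F\big(1+\sqrt{2\log(4N)}\big)\big\}.$$
Gaussian concentration gives the required measure. So, for arbitrary vectors $v_i$, there are signs $\sigma_i$ with
$$\max_k\Big\|\sum_{i\le k}\sigma_iAv_i\Big\|\le C\|A\|_F\sqrt{\log(2N)}\ \max_i\|v_i\|.\tag{12}$$

**Lemma 6.** *For $0<\tau\le1$ and $0<\eta\le1/2$, we have $H(\tau,\eta\tau)\le C\eta^{-\beta}\log^4(1/\eta)$.*

*Proof.* The rescaled trajectory $(x(\tau t)-x_0)/\tau$ obeys dynamics that again satisfy A-1, so we may take $\tau=1$. Fix a signal $u$, and use $\phi$ and $D$ from (6) with $g=0$. An *$N$-step signal* is one that is constant on each of $N$ equal intervals. We first show that every $2N$-step signal $w$ has an $N$-step signal $w'$ with
$$D(w,w')\le CN^{-1/\beta}\log^{3/2}(2N).\tag{13}$$

Let $a_i$ and $b_i$ be the two values of $w$ on the $i$th interval of length $1/N$, and let $t_i$ be its left endpoint. On this interval set $w'=a_i$ if $\sigma_i=1$, and $w'=b_i$ if $\sigma_i=-1$. Then
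$$D(w,w')\le\frac1{2N}\max_k\Big\|\sum_{i\le k}\sigma_i\big(\phi(t_i,a_i)-\phi(t_i,b_i)\big)\Big\|+\frac CN .$$

Put $L=\lceil\log_2(2N)/(m+1)\rceil$. For $0\le l<L$, let $Y_l$ be a $2^{-l}$-net of $[0,1]\times\Omega$ with at most $C2^{l(m+1)}$ points. Let $Y_L$ consist of the points $(t_i,a_i)$ and $(t_i,b_i)$. Give each point of $Y_l$, for $l\ge1$, a nearest point of $Y_{l-1}$ as its parent.

Form a matrix $A$ with one column for each level $l$ and each $y\in Y_l$. The column is $\phi(y)$ at level $0$, and $\phi(y)-\phi(\mathrm{parent}(y))$ at the other levels. Columns at level $l$ have norm at most $C2^{-l}$, so
$$\|A\|_F^2\le C\sum_{l\le L}2^{l(m-1)}\le CL\,N^{(m-1)/(m+1)} .$$
Summing along ancestors gives $\phi(t_i,a_i)-\phi(t_i,b_i)=Av_i$ with $\|v_i\|^2\le2(L+1)$. Now (12) proves (13).

By the proof of Lemma 2, $u$ is approximated arbitrarily well in $D$ by step signals whose number of steps is a large power of two. Let $N$ be a power of two. Halving repeatedly and summing (13) gives an $N$-step signal $w$ with $D(u,w)\le CN^{-1/\beta}\log^{3/2}(2N)$. Rounding its values to a fixed $1/N$-net of $\Omega$ preserves this bound.

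There are at most $(3N)^{mN}$ rounded signals, and terminal states differ by at most $eD(u,w)$. For some $N\le C\eta^{-\beta}\log^3(1/\eta)$, their terminal states therefore form an $\eta/2$-net of the reachable set. ∎

*Proof of the upper bound in Theorem 3.* By (1), $\rho(t)\ge\eta\,2^{-j(t)}$ with $\eta=c\,\delta/\log^2(1/\delta)$. By Lemma 6, each application of Lemma 5 adds at most $C\delta^{-\beta}\log^8(1/\delta)$ to the logarithm of the number of labels. Every grid time reaches $0$ after at most $C\log(1/\delta)$ predecessors. The factor $TR\,|\Omega_R|$ is polynomial in $1/\delta$, and Lemma 3 gives correctness. ∎

## 5 Conclusion

For Lipschitz control-affine systems, the logarithm of the query complexity of planning with clearance has been determined up to absolute constants, jointly in the state dimension, input dimension, horizon and clearance. Its order is that of a state space grid when $n$ is small, and is independent of $n$ once $n$ exceeds $m(e^T/\delta)^{2/3}$. Label correcting attains this order throughout when its radius follows the schedule (1).

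These are worst-case bounds, and their constants were not optimized. They do not establish real-time performance. They are uniform in $n$ only for families whose speed and Lipschitz constant stay bounded, which excludes increasingly stiff discretizations. Open questions include the dependence on $m$ when $s\ge2$, the logarithmic gap in Theorem 3, and the savings available from admissible heuristics.
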